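# The Logarithmic Entropy Cost of Correlated Equilibrium in Markov Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum causal entropy correlated equilibria (MCECE) describe the least predictable play of rational agents in a Markov game. We ask how predictable that play still is. Markovian equilibria typically lose entropy at a constant rate per step, relative to uniformly random play. We show that the optimal loss over $T$ steps is instead $\kappa\log T+O(1)$. This holds for any positive slack in the regret constraints, in every nondegenerate game with positive transition probabilities where uniform play is strictly individually rational. The coefficient is explicit. As the slack vanishes, it tends to half the sum, over agents, of the share of the variance of an agent's advantage function that her own action explains. Without slack, almost every repeated game loses either $\Theta(\log T)$ or $\Theta(T)$, and we determine which. In the logarithmic regime the MCECE is not Markovian, and its entropy differs from the minimax log-loss by an unbounded amount.

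**Keywords:** Markov games, correlated equilibria, causal entropy, folk theorems

## 1. INTRODUCTION

Rationality helps an observer predict behavior only to the extent that it rules out random play. Ziebart, Bagnell and Dey [19] select the correlated equilibrium (CE) of a Markov game with the most causal entropy, and interpret that entropy through prediction and gambling. The gap between it and the entropy of uniform play measures what rationality forces agents to reveal. A gambler who knows their strategy profile earns at least this gap in expected log-wealth, whichever equilibrium they choose. How does the gap grow with the horizon?

Linear growth is the natural guess, since incentives constrain every step. We show that the agents can do much better. They can play almost uniformly, record what each has gained through her own choices, and settle these accounts by slightly biasing later play. A debt incurred with $n$ steps left costs entropy of order $1/n$, so the total cost is logarithmic.

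In Section 3 we give the sharp coefficient of the logarithm. We also show that two assertions of [19] fail: the Markov property (Lemma 12 there) and the minimax identity behind Theorem 11 there. In Section 4 we construct the equilibria, using one real number of memory per agent. In Section 5 we evaluate the bounds on familiar games. All proofs are in the appendix.

## 2. BACKGROUND

### 2.1 Games and Equilibria

A **Markov game** has $N\ge2$ agents, a finite state set $S$, finite action sets with $|A_i|\ge2$, and utilities $u:S\times A\to\mathbb R^N$, where $A=\prod_iA_i$. Utilities are undiscounted. Throughout, we assume that $P(s'|s,a)\ge p_0>0$ for all $s,a,s'$. This holds for the random dynamics of [19] and for **repeated games**, which have one state.

We index time by the number of steps remaining, so play is $s_T,a_T,\dots,s_1,a_1,s_0$, with $s_T$ fixed. A **strategy profile** $\pi$ assigns a distribution $p_n=\pi(\cdot|\xi_n)$ on $A$ to each history $\xi_n=(s_T,a_T,\dots,s_n)$. As in [19], histories record the actions played, and not the recommendations. The profile is **Markovian** if $p_n$ depends only on $n$ and $s_n$. We write $V(\xi_n)$ and $Q(\xi_n,a)$ for the vectors of expected remaining utility.

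**Definition 1.** *A distribution $p$ and a function $Q:A\to\mathbb R^N$ are **$\epsilon$-obedient** if, for all $i,a_i,a_i'$,*
$$\sum_{a_{-i}}p(a_i,a_{-i})\big[Q_i(a_i',a_{-i})-Q_i(a_i,a_{-i})\big]\le\epsilon.\tag{1}$$
*A profile is an **$\epsilon$-CE** if $(p_n,Q(\xi_n,\cdot))$ is $\epsilon$-obedient at every history.*

The derivation of the MCECE in [19, Appendix] adds a small slack to the regret constraints. We keep the slack $\epsilon\ge0$ as a parameter.

Let $v_i^n(s)$ be the value of the $n$-step zero-sum game in which the other agents jointly minimize agent $i$'s utility. Her **minmax rate** is $v_i=\lim_n v_i^n(s)/n$, which does not depend on $s$.

### 2.2 Entropy and Gambling

Let $\mu$ be the uniform distribution on $A$. Logarithms are natural.

**Definition 2.** *The **entropy deficit** of $\pi$ is*
$$D(\pi)=T\log|A|-H(\mathbf A^T\|\mathbf S^T)=\sum_{n=1}^T\mathbb E\,\mathrm{KL}(p_n\|\mu).$$
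*Its minimum over all $\epsilon$-CE is $D_T^\epsilon$, and a minimizer is an MCECE.*

This is the program in Equation 16 of [19]. Maximizing entropy afresh in every sub-game gives instead the Markovian profile of their Algorithm 2.

A gambler who divides her money according to $b(\cdot|\xi_n)$, at uniform odds, ends with wealth $W_b=\prod_n|A|\,b(a_n|\xi_n)$. Her log-loss is $T\log|A|-\mathbb E_\pi\log W_b$, and $\max_b\mathbb E_\pi\log W_b=D(\pi)$.

### 2.3 Randomness and Rates in Long Games

Ortiz et al. [13] introduced maximum entropy CE for one-shot games. There the constraints are convex, and maximum entropy equals minimax log-loss [8]. For finitely repeated games, Hubáček et al. [11] study how *little* entropy an equilibrium can use, and Arthaud [2] proves a dichotomy between $O(1)$ and $\Omega(T)$. We study the opposite extreme.

Finite-horizon folk theorems [3, 7, 12, 17] describe limiting average payoffs, and Radner [14] showed that slack can prevent unraveling. For discounted games, Hörner and Takahashi [10] give convergence rates for payoff sets. Sugaya and Wolitzky [18] bound incentives by payoff variance, an idea that our lower bound shares. These results concern payoffs. We know of no earlier determination of the order of $D_T^\epsilon$ or of its coefficient.

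We borrow promised utilities [1], the generation of balls of payoffs [6, 9], and Poisson-equation averaging [4]. Harmonic sums like ours arise in multisecretary problems [5] and universal coding [15].

## 3. THE ENTROPY COST OF EQUILIBRIUM

Let $\nu$ be the stationary state distribution of uniform play, and let $\bar u$ be its average utility vector. Choose $h:S\to\mathbb R^N$ so that the **advantage**
$$\alpha(s,a)=u(s,a)+\sum_{s'}P(s'|s,a)h(s')-h(s)-\bar u$$
has $\mu$-mean zero in every state. Put
$$\Sigma(s)=\mathbb E_\mu[\alpha\alpha^\top],\qquad \Sigma=\mathbb E_\nu\Sigma(s),\qquad g_i(s,a_i)=\mathbb E_\mu[\alpha_i(s,a)\mid a_i].$$
In a repeated game, $\alpha=u-\bar u$.

**Definition 3.** *Let $\mathcal R_i=\{r\in\mathbb R^{A_i}:\max r-\min r\le|A_i|\epsilon\}$. Let $r_i(s,\cdot)$ be the Euclidean projection of $g_i(s,\cdot)$ onto $\mathcal R_i$, and let $f_i=g_i-r_i$. The **predictability exponent** is*
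$$\kappa_\epsilon=\frac12\sum_{i=1}^N\frac{\mathbb E_{\nu\times\mu}\,f_i^2}{\Sigma_{ii}},\qquad\text{with }0/0=0.\tag{2}$$

Thus $f_i$ is the part of agent $i$'s temptation that the slack does not absorb. It has $\mu$-mean zero, because $\mathcal R_i$ is invariant under adding constants. As $\epsilon\downarrow0$, $\kappa_\epsilon$ increases to $\kappa_0\le N/2$. In a repeated game,
$$\kappa_0=\frac12\sum_i\frac{\operatorname{Var}_\mu\big(\mathbb E_\mu[u_i\mid a_i]\big)}{\operatorname{Var}_\mu(u_i)}.$$

Below, $c,C>0$ and all implied constants depend only on the game and on $\epsilon$.

**THEOREM 4.** *For every game and every $\epsilon\ge0$, $D_T^\epsilon\ge\kappa_\epsilon\log T-C$.*

Call a game **regular** if $\Sigma$ is nonsingular and $\bar u_i>v_i$ for every $i$. Our main result is that the bound is then attained.

**THEOREM 5.** *For every regular game and every $\epsilon>0$,*
$$D_T^\epsilon=\kappa_\epsilon\log T+O(1).$$
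*In contrast, if $\epsilon\ge0$ and $\bar u_i<v_i-|A_i|\epsilon$ for some $i$, then $D_T^\epsilon=\Theta(T)$.*

Without slack, play can unravel from the last step, so a further condition is needed. Let $\mathcal E_n(s)$ be the set of value vectors of $n$-step $\epsilon$-CE from $s$, and let $\mathcal E_n=\bigcap_s\mathcal E_n(s)$. The game is **$\epsilon$-rich** if the sets $\mathcal E_n$ contain balls of arbitrarily large radius. Define
$$\beta(s,a)=\sum_j\mathbb E_\mu[\alpha\mid a_j],\quad\Gamma(s)=\mathbb E_\mu[\beta\beta^\top],\quad\Gamma=\mathbb E_\nu\Gamma(s),\quad\kappa^+=\frac12\sum_i\frac{\mathbb E_{\nu\times\mu}\,g_i^2}{\Gamma_{ii}}.$$
Since $\beta$ is an orthogonal projection of $\alpha$, we have $\Gamma\preceq\Sigma$ and $\kappa_0\le\kappa^+\le N/2$.

**THEOREM 6.** *(a) If a game is regular and $0$-rich, and $\Gamma$ is nonsingular, then*
$$\kappa_0\log T-C\le D_T^0\le\kappa^+\log T+C.$$
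*(b) For Lebesgue-almost every repeated game, $D_T^0=\Theta(\log T)$ if the one-shot game has more than one CE payoff vector and $\bar u_i>v_i$ for all $i$. Otherwise $D_T^0=\Theta(T)$.*

These rates require memory.

**THEOREM 7.** *If $\kappa_\epsilon>0$, every Markovian $\epsilon$-CE has deficit at least $cT-C$.*

A gambler who knows the equilibrium can therefore be held to polynomial wealth, in geometric mean. A gambler who knows only that *some* equilibrium is played can guarantee almost nothing.

**THEOREM 8.** *In a regular, $\epsilon$-rich game,*
$$0\le\sup_b\ \inf_{\pi\ \epsilon\text{-CE}}\mathbb E_\pi\log W_b\le C.$$
*If $\kappa_\epsilon>0$ and $b$ is itself a Markovian $\epsilon$-CE, the infimum is at most $C-cT$.*

So the minimax log-loss exceeds the maximum causal entropy by at least $\kappa_\epsilon\log T-C$. Moreover, the profile found by value iteration predicts worse than uniform guessing in the worst case, by an amount linear in $T$.

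## 4. CONSTRUCTING THE EQUILIBRIA

The construction makes promises about future utility. We first show that these promises can be kept. Define the **balance** of a history as
$$X(\xi_n)=V(\xi_n)-n\bar u-h(s_n).$$

**LEMMA 9** (*adaptation of* [6, 9]). *In a regular, $\epsilon$-rich game there are $\rho>0$ and $n_0$ with the following property. For all $n\ge n_0$, $s\in S$ and $|x|\le\rho n$, some $n$-step $\epsilon$-CE from $s$ has balance $x$.*

**LEMMA 10.** *Let $\Sigma$ be nonsingular.*

*(a) The game is $\epsilon$-rich for every $\epsilon>0$.*

*(b) A repeated game is $0$-rich if every agent has two different one-shot CE payoffs. Outside a null set of games, it suffices that one agent does.*

Write $(G(s),G)$ for $(\Sigma(s),\Sigma)$ if $\epsilon>0$, and for $(\Gamma(s),\Gamma)$ if $\epsilon=0$. Define the **transfer**
$$w(s,a)=-\sum_i f_i(s,a_i)\,\frac{Ge_i}{G_{ii}}.\tag{3}$$
Intuitively, repaying a balance $x$ over $n$ steps costs about $x^\top G^{-1}x/2n$. The cheapest vector that charges agent $i$ one unit is then $-Ge_i/G_{ii}$, at cost $1/(2nG_{ii})$. Summing over $n$ suggests Equation 2.

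For small $\theta\in\mathbb R^N$ and each state, we define a biased distribution $p_\theta$ and a corrected transfer $w_\theta$.

- If $\epsilon>0$, let $p_\theta=\mu\,(1+\theta\cdot\alpha)$ and $w_\theta=(1-K|\theta|)(\alpha+w)-\alpha$, where $K$ is a large constant.
- If $\epsilon=0$, let $p_\theta=\mu\prod_j(1+\theta\cdot\mathbb E_\mu[\alpha\mid a_j])$ and $w_{\theta,i}=w_i-\mathbb E_{p_\theta}[\alpha_i+w_i\mid a_i]$.

In both cases we then subtract a constant vector so that $\mathbb E_{p_\theta}w_\theta=0$.

> **Algorithm 1** Gradual repayment, with parameters $\eta$ and $n_1$
>
> 1. Set $x_T=0$. Run steps 2–4 for $n=T,T-1,\dots$
> 2. Set $\theta_n=G^{-1}x_n/n$.
> 3. If $n\le n_1$ or $|\theta_n|>\eta$, finish the game with an $\epsilon$-CE of balance $x_n$ from Lemma 9.
> 4. Otherwise draw recommendations from $p_{\theta_n}$, observe the action $a_n$ played, and set $x_{n-1}=x_n-\mathbb E_{p_{\theta_n}}\alpha(s_n,\cdot)+w_{\theta_n}(s_n,a_n)$.

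**LEMMA 11.** *Let the game be regular and $\epsilon$-rich, with $G$ nonsingular. For small $\eta$, large $n_1$ and all $T\ge n_1$, Algorithm 1 defines an $\epsilon$-CE. Its deficit is at most $\kappa_\epsilon\log T+C$ if $\epsilon>0$, and at most $\kappa^+\log T+C$ if $\epsilon=0$.*

## 5. ANALYTICAL EVALUATION

Table 1 applies the theorems to four symmetric repeated games, each given by the rows of agent 1's payoff matrix. The first is the game of Chicken in [19], where uniform play happens to be a CE.

**Table 1: The deficit $D_T^\epsilon$, up to $O(1)$.**

| Game | $\epsilon=0$ | $0<\epsilon<1/8$ |
|---|---|---|
| Chicken $(0,4;\,1,3)$ | $0$ | $0$ |
| Chicken $(-1,4;\,1,3)$ | between $\frac1{59}\log T$ and $\frac1{50}\log T$ | $\frac{(1-4\epsilon)^2}{59}\log T$ |
| Chicken $(-5,4;\,1,3)$ | $\Theta(T)$ | $\Theta(T)$ |
| Prisoner's dilemma $(3,0;\,5,1)$ | $T\log4$ | $\frac{(3-4\epsilon)^2}{59}\log T$ |

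All four games have $v_i=1$. The second has $\bar u_i=7/4$, $|g_i|=1/4$, $\Sigma_{ii}=59/16$ and $\Gamma_{ii}=50/16$. Its pure equilibria pay $(4,1)$ and $(1,4)$, so it is $0$-rich. The Markov property and the minimax identity therefore already fail in a $2\times2$ repeated game without slack.

The third game has $\bar u_i=3/4<v_i-2\epsilon$. The fourth has $\bar u_i=9/4$, $|g_i|=3/4$ and $\Sigma_{ii}=59/16$. It shows that an arbitrarily small slack can change the order of the deficit.

## 6. CONCLUSIONS

We asked how much predictability rationality forces on agents in a long Markov game. In regular games with any positive slack, the answer is $\kappa_\epsilon\log T+O(1)$, which is at most half a logarithm per agent.

Two cases remain open. Without slack we determine the order for generic repeated games, but we only confine the coefficient to $[\kappa_0,\kappa^+]$. The obstacle is that a small correlated bias can itself create regret. Our upper bounds also do not cover the boundary range $v_i-|A_i|\epsilon\le\bar u_i\le v_i$.

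## APPENDIX

## A. PROOFS OF THEOREMS

### A.1 Preliminaries

Write $\alpha_n=\alpha(s_n,a_n)$, $\delta_n=\|p_n-\mu\|_1$ and $d_n=\mathbb E\,\mathrm{KL}(p_n\|\mu)$. Then $|\mathbb E[\alpha_n|\xi_n]|\le C\delta_n$, and Pinsker's inequality gives $\mathbb E\delta_n^2\le2d_n$. With $Z_n=\sum_{k\le n}\alpha_k-h(s_0)$, telescoping gives $X(\xi_n)=\mathbb E[Z_n|\xi_n]$ and
$$Q(\xi_n,a_n)-n\bar u-h(s_n)=\mathbb E[Z_n|\xi_n,a_n]=\alpha_n+\mathbb E[X(\xi_{n-1})|\xi_n,a_n].\tag{4}$$

The *span* of a function is its maximum minus its minimum, maximized over coordinates. Every transition matrix of the game contracts spans by the factor $1-p_0$. Hence the value function of any Markovian profile has span at most $C$. This applies to $v_i^n$, and $\max_sv_i^n(s)$ is subadditive, so $v_i$ is well defined.

After the first step, every state has probability at least $p_0$. Suppose that $\Sigma$ is nonsingular and $|\lambda|=1$. For a small fixed $t>0$, the stationary profile $\mu(1+t\lambda\cdot\alpha)$ therefore has $n$-step balance satisfying
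$$\lambda\cdot X\ge tp_0(n-1)\lambda^\top\Sigma\lambda-C\ge cn-C.\tag{5}$$

**LEMMA 12.** *Fix $\phi:S\to\mathbb R$ with $\mathbb E_\nu\phi=0$, and let $c_n$ be a function of $\xi_n$. Under any profile,*
$$\Big|\sum_{n=m+1}^T\mathbb E\,c_n\phi(s_n)\Big|\le C_\phi\,\mathbb E\Big[|c_T|+|c_m|+\sum_{n=m+1}^T\big(|c_n-c_{n-1}|+|c_n|\delta_n\big)\Big].$$

*Proof.* Let $P_\mu$ be the transition matrix of uniform play, and solve $\psi-P_\mu\psi=\phi$. Then $\phi(s_n)=\mathbb E[\psi(s_n)-\psi(s_{n-1})|\xi_n]+O(\delta_n)$. Multiply by $c_n$, take expectations, and sum by parts. □

**LEMMA 13.** *Let $(p,Q)$ be $\epsilon$-obedient, and put $\delta=\|p-\mu\|_1$ and $\sigma^2=\sum_j\operatorname{Var}_pQ_j$. For every state and every $i$,*
$$\operatorname{Cov}_p(f_i,Q_i-\alpha_i)\le-\mathbb E_\mu f_i^2+C\delta(1+\sigma).$$

*Proof.* If $\delta\ge1/(2|A|)$, this follows from Cauchy–Schwarz. Otherwise $p\ge1/(2|A|)$ everywhere, so after centering we have $|Q_i|\le C\sigma$.

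Let $q=\mathbb E_\mu[Q_i|a_i]$. Replacing $p$ by $\mu$ in (1) gives $\max q-\min q\le|A_i|\epsilon+C\delta\sigma$. Thus $q$ is within $C\delta\sigma$ of some $\tilde q\in\mathcal R_i$. The projection inequality $\mathbb E_\mu f_i(\tilde q-r_i)\le0$ gives $\mathbb E_\mu f_i(\tilde q-g_i)\le-\mathbb E_\mu f_i^2$. Finally, the covariance equals $\mathbb E_\mu f_i(q-g_i)+O(\delta(1+\sigma))$. □

### A.2 The Lower Bound

**THEOREM 4** *(Proof).* Fix an $\epsilon$-CE. We construct bets that win against it. Coordinates with $\Sigma_{ii}=0$ have $\alpha_i=f_i=0$ and are omitted from the bets. Put $\kappa(s)=\frac12\sum_i\mathbb E_\mu f_i(s,\cdot)^2/\Sigma_{ii}$, so that $\mathbb E_\nu\kappa(s)=\kappa_\epsilon$.

*A cutoff.* Let $\bar d_n=d_1+\dots+d_n$. Let $m$ be the largest $n\in\{1,\dots,T\}$ with $\bar d_n\ge n^{1/4}$, or $m=1$ if there is none.

By (4), the vectors $Q(\xi_k,a_k)-V(\xi_k)$ for $k\le n$ are orthogonal increments of the Doob martingale of $Z_n$. Let $\sigma_k$ be the value of $\sigma$ at $\xi_k$. Splitting each $\alpha_k$ into its conditional mean and a martingale difference gives
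$$\sum_{k\le n}\mathbb E\sigma_k^2\le\mathbb E|Z_n|^2\le Cn(1+\bar d_n).$$
It follows that
$$\sum_{k=m+1}^T\frac1k\big(\mathbb E\delta_k^2\big)^{1/2}\big(\mathbb E(1+\sigma_k)^2\big)^{1/2}\le C.\tag{6}$$
Indeed, by Cauchy–Schwarz, a dyadic block with largest index $n>m$ contributes at most $Cn^{-1}\big(\bar d_n\,n(1+\bar d_n)\big)^{1/2}\le Cn^{-1/4}$.

*The bets.* Let $\hat f_{n,i}$ be $f_i(s_n,a_{n,i})$ minus its mean given $\xi_n$. Set $\theta_T=0$ and
$$\theta_{n-1,i}=\theta_{n,i}-\frac{\hat f_{n,i}}{n\Sigma_{ii}}\quad(n>m),\qquad\theta_n=\theta_m\quad(n<m).$$
This is a martingale in the order of play. Azuma's inequality gives $\mathbb E|\theta_n|^4\le Cn^{-2}$ for $n\ge m$.

*The linear term.* Exchanging sums,
$$\sum_{n=1}^T\theta_n\cdot\alpha_n=\sum_{k>m}(\theta_{k-1}-\theta_k)\cdot Z_{k-1}+\theta_m\cdot h(s_0).$$
By (4), $\mathbb E[\hat f_{k,i}Z_{k-1,i}|\xi_k]=\operatorname{Cov}_{p_k}(f_i,Q_i-\alpha_i)$. Apply Lemma 13 and (6), and then Lemma 12 with $c_k=1/k$. This gives
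$$\sum_{n=1}^T\mathbb E\,\theta_n\cdot\alpha_n\ge\sum_{k>m}\frac{2\,\mathbb E\kappa(s_k)}k-C\ge2\kappa_\epsilon\log\frac Tm-C.\tag{7}$$

*The quadratic term.* Under $\mu$ the functions $f_i$ are independent and centered. Orthogonality of martingale increments therefore gives, for $n>m$,
$$\mathbb E\,\theta_n^\top\Sigma\theta_n\le\sum_{k>n}k^{-2}\,\mathbb E[2\kappa(s_k)+C\delta_k].$$
As in (7), the sum of these terms over $n>m$ is at most $2\kappa_\epsilon\log(T/m)+C$.

Now apply Lemma 12 to the entries of $\Sigma(s)-\Sigma$, with $c_n=\theta_{n,i}\theta_{n,j}$. Here $\mathbb E|c_n-c_{n-1}|\le Cn^{-3/2}$ and $\mathbb E|c_n|\delta_n\le Cn^{-1}(\mathbb E\delta_n^2)^{1/2}$. By (6) the error is bounded, so
$$\sum_{n>m}\mathbb E\,\theta_n^\top\Sigma(s_n)\theta_n\le2\kappa_\epsilon\log\frac Tm+C.\tag{8}$$

*Conclusion.* Gibbs' inequality states that $\mathrm{KL}(p\|\mu)\ge\theta\cdot\mathbb E_p\alpha-\log\mathbb E_\mu e^{\theta\cdot\alpha}$. Since $\alpha$ is bounded, the logarithm is at most $\frac12\theta^\top\Sigma(s)\theta+C|\theta|^3$, and also at most $C|\theta|^2$.

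For $n>m$, use $\theta=\theta_n$ and the first bound. The cubic errors are summable. For $n\le m$, use $\theta=2\theta_m$ and the second bound, which gives $d_n/2\ge\mathbb E\,\theta_m\cdot\alpha_n-C/m$. Adding these inequalities and using (7) and (8),
$$D(\pi)\ge\tfrac12\bar d_m+\kappa_\epsilon\log(T/m)-C.$$
Since $\bar d_m\ge m^{1/4}-1$, the quantity $\frac12\bar d_m-\kappa_\epsilon\log m$ is bounded below. □

### A.3 Keeping Promises

**LEMMA 9** *(Proof).* Consider a block of $\ell$ steps from state $s$, followed by a payment vector $z$ that depends on the block's history. We claim that for all large $\ell$ and every unit vector $\lambda$, there is a payment with $\lambda\cdot z\le0$ everywhere that supports an exact CE whose value $y$ satisfies $\lambda\cdot y\ge\ell\lambda\cdot\bar u+3$.

Suppose that $\lambda=-e_i$. Agent $i$ and the coalition of the others play optimal Markovian strategies of their zero-sum game, independently. Set $z_i=0$. For $j\ne i$, let $z_j$ be minus agent $j$'s total utility in the block. Agent $i$ is best-responding, the others are indifferent, and $y_i=v_i^\ell(s)\le\ell\bar u_i-3$.

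For any other $\lambda$ and each $i$, there is a vector $z^i$ with $z^i_i=-1$ and $\lambda\cdot z^i\le0$. Play a pure Markovian profile that maximizes $\lambda\cdot V$. Add a large multiple of $z^i$ to $z$ whenever $i$ alone deviates. This enforces obedience, and (5) gives the bound on $y$. The claim follows.

Replace $z$ by $z-y+\ell\bar u$. The value becomes $\ell\bar u$, and $\lambda\cdot z\le-3$ everywhere. Fix two consecutive large block lengths, $\ell_0$ and $\ell_0+1$. By compactness of the sphere, finitely many such schemes provide $\lambda\cdot z\le-2$ for every $\lambda$, every state and both lengths. Let $K$ bound $|z|$ in all of them.

Suppose that $\mathcal E_n$ contains the ball $B(x_0,R)$ with $R\ge K+K^2$. For $0\le t\le R+1$, the scheme for $\lambda$ satisfies
$$|t\lambda+z|^2\le t^2-4t+K^2\le R^2.$$
Play this scheme, and follow it by an $\epsilon$-CE of value $x_0+t\lambda+z$. The result is an $\epsilon$-CE of value $x_0+t\lambda+\ell\bar u$. Hence $\mathcal E_{n+\ell}\supseteq B(x_0+\ell\bar u,R+1)$.

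Richness supplies the first ball. Every large $k$ is a sum of block lengths, so $\mathcal E_{n+k}\supseteq B(x_0+k\bar u,\,k/(\ell_0+1))$. Any $\rho<1/(\ell_0+1)$ now works. □

**LEMMA 10** *(Proof).* (a) Let $\pi$ be an exact Markovian CE of the $n$-step game, found by backward induction. For $t\in(0,1)$, let $\Pi$ be the set of Markovian profiles $\pi'$ with $\pi'\ge(1-t)\pi$ pointwise.

For $\pi'\in\Pi$, the difference $\Delta_k=V_k^{\pi'}-V_k^\pi$ satisfies $\Delta_k=P^{\pi'_k}\Delta_{k-1}+O(t)$, because $Q_k^\pi(s,\cdot)$ has bounded span. Thus $\Delta_k$ has span $O(t)$, and the left side of (1) changes by $O(t)$. We fix $t$, independently of $n$, so that all profiles in $\Pi$ are $\epsilon$-CE.

Let $\mathcal V(s)$ be the set of their values from $s$. It is compact and convex, since membership in $\Pi$ imposes linear constraints on state-action occupancy probabilities. To bound its width in a unit direction $\lambda$, we use the identity
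$$V_n^{\pi'}(s)-V_n^\pi(s)=\sum_{k\le n}\mathbb E_{\pi'}\big[Q_k^\pi(s_k,a_k)-V_k^\pi(s_k)\big].$$
Let $\Omega=\sum_{k<n}\sum_{s'}\operatorname{span}\big(\lambda\cdot Q_k^\pi(s',\cdot)\big)$. Compare the two profiles that place the free mass $t$ on the maximizers and on the minimizers of $\lambda\cdot Q_k^\pi$. The identity shows that the width is at least $tp_0\Omega$.

The same identity shows that every $(n-1)$-step profile has $\lambda$-value within $\Omega$ of $\lambda\cdot V_{n-1}^\pi$. Comparing uniform play with the profile in (5) gives $2\Omega\ge cn-C$.

So $\mathcal V(s)$ has width at least $cn-C$ in every direction. By John's ellipsoid theorem, it contains a ball of radius $(cn-C)/2N$. The convex sets $\mathcal V(s')$ are within Hausdorff distance $C$ of one another. Comparing support functions, they all contain that ball once its radius is reduced by $C$.

(b) Concatenation gives $\mathcal E_n+\mathcal E_k\subseteq\mathcal E_{n+k}$. Let $U$ be the linear span of the directions of all segments contained in some $\mathcal E_n$. Adding copies of segments shows that the sets $\mathcal E_n$ contain translates of arbitrarily large balls of $U$. It suffices to show that $U=\mathbb R^N$.

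Let $J$ be the set of coordinates that do not vanish on $U$. Since $\mathcal E_1$ is convex, $J$ contains every agent with two one-shot CE payoffs. Choose $d\in U$ with $d_i\ne0$ for all $i\in J$.

Let $b,b'\in\prod_{j\in J}A_j$ differ only in coordinate $i$. Let $q,q'$ be CE of the games that remain for the agents outside $J$ when $J$ plays $b,b'$ respectively. For one step, recommend the mixture $t(b,q)+(1-t)(b',q')$, where $t\in[0,1]$. Continue with value $x_0+z(a)$, where $x_0$ is the center of a large translated ball of $U$ and

- $z(a)=-u_i(a)d/d_i$ if all agents in $J\setminus\{i\}$ obey;
- $z(a)=-Kd/d_k$, with $K$ large, if $k$ is the only one of them who deviates;
- $z(a)=0$ otherwise.

Agent $i$ is indifferent, and the rest of $J$ prefer to obey. The agents outside $J$ receive no transfer, so they obey by the linearity of (1). As $t$ varies, the values trace a segment whose direction is $u(b,q)-u(b',q')$ plus a multiple of $d$. Hence $u(b,q)-u(b',q')\in U$.

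If $J$ contains every agent, these differences span $\mathbb R^N$, because $\Sigma$ is nonsingular. If instead $J\neq\emptyset$ and $j\notin J$, then $\max_qu_j(b,q)=\max_{q'}u_j(b',q')$. Adding a constant to $u_j(b,\cdot)$ preserves both sets of CE and shifts only the left side. By Fubini's theorem, each of these finitely many equalities holds only on a null set of games. □

### A.4 The Upper Bound

**LEMMA 11** *(Proof).* *Obedience.* Equation 3 gives $\mathbb E_\mu[\alpha_i+w_i|a_i]=r_i$, so $(\mu,\alpha+w)$ is $\epsilon$-obedient.

If $\epsilon>0$, the left side of (1) for $(p_\theta,\alpha+w_\theta)$ is at most $(1-K|\theta|)(\epsilon+C|\theta|)$. This is at most $\epsilon$ when $K=C/\epsilon$ and $|\theta|\le1/K$. If $\epsilon=0$, then $p_\theta$ is a product distribution and $\mathbb E_{p_\theta}[\alpha_i+w_{\theta,i}|a_i]$ is constant, so the left side is zero.

In both cases $w_\theta=w+O(|\theta|)$. Taylor expansion, with $\mathbb E_\mu[\alpha\beta^\top]=\Gamma(s)$, gives
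$$\mathbb E_{p_\theta}\alpha=G(s)\theta+O(|\theta|^2),\qquad\mathrm{KL}(p_\theta\|\mu)=\tfrac12\theta^\top G(s)\theta+O(|\theta|^3).$$
These estimates hold in a fixed neighborhood of $0$, so their constants do not grow as $\eta$ shrinks.

Let $\tau$ be the index $n$ at which step 3 applies, and put $M(s)=I-G^{-1}G(s)$. For $n>\tau$,
$$\theta_{n-1}=\theta_n+\frac{M(s_n)\theta_n+G^{-1}w_{\theta_n}(s_n,a_n)+O(|\theta_n|^2)}{n-1}.\tag{9}$$
Thus $|\theta_\tau|\le\eta+C/n_1$ on every history, and Lemma 9 applies in step 3 when $\eta$ is small and $n_1$ is large. Backward induction with (4) shows that $X(\xi_n)=x_n$ for $n\ge\tau$. For $n>\tau$ it also shows that $Q(\xi_n,\cdot)$ equals $\alpha+w_{\theta_n}$ up to a constant. The profile is therefore an $\epsilon$-CE.

*The bias stays small.* Since $\mathbb E_\nu M=0$, we can solve $\Psi-P_\mu\Psi=M$ entrywise. Put $y_n=\theta_n+\Psi(s_n)\theta_n/n$. For $n>\tau$, Equation 9 shows that $y_{n-1}-y_n$ is $O(1/n)$ and has conditional mean $O(|\theta_n|^2/n+n^{-2})$.

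Let $L_n$ be the sum of the centered increments over the steps $k>\max(n,\tau)$. Azuma's inequality gives $\Pr(|L_n|>tn^{-2/5})\le C\exp(-ct^2n^{1/5})$. By a union bound, every moment of $\Xi=\max_nn^{2/5}|L_n|$ is bounded independently of $T$. For $n\ge\tau$,
$$|\theta_n|\le\Xi\,n^{-2/5}+\frac Cn+C\eta\sum_{k>n}\frac{|\theta_k|}k.$$
Let $\Theta=\max_{n\ge\tau}n^{2/5}|\theta_n|$. Then $\Theta\le\Xi+C+\frac52C\eta\Theta$, so $\Theta\le2\Xi+2C$ for small $\eta$. Also $\tau\le\max\{n_1,(\Theta/\eta)^{5/2}\}$. Consequently
$$\mathbb E\tau\le C,\qquad\mathbb E\sum_{n>\tau}\big(|\theta_n|^3+|\theta_n|/n\big)\le C.\tag{10}$$

*The cost.* Put $\Phi_n=\frac n2\theta_n^\top G\theta_n$ and
$$\chi(s)=\tfrac12\mathbb E_\mu\,w^\top G^{-1}w=\tfrac12\sum_i\mathbb E_\mu f_i(s,\cdot)^2/G_{ii}.$$
Expanding (9) gives, for $n>\tau$,
$$\mathrm{KL}(p_n\|\mu)+\mathbb E[\Phi_{n-1}|\xi_n]-\Phi_n=\frac{\chi(s_n)}n+\frac12\theta_n^\top\big(G-G(s_n)\big)\theta_n+O\Big(|\theta_n|^3+\frac{|\theta_n|}n+\frac1{n^2}\Big).$$
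The event $\{n>\tau\}$ is determined by $\xi_n$. We sum over $n>\tau$ and take expectations, using $\Phi_T=0\le\Phi_\tau$.

Apply Lemma 12 with $c_n=\mathbf 1_{n>\tau}/n$, and again with $c_n=\mathbf 1_{n>\tau}\theta_{n,i}\theta_{n,j}$. Each sequence has one bounded jump at $\tau$, and $\delta_n\le C|\theta_n|$ for $n>\tau$. So (10) bounds all the errors, and the steps $n>\tau$ cost at most $(\mathbb E_\nu\chi)\log T+C$. The remaining steps cost at most $\mathbb E\tau\log|A|\le C$. Finally, $\mathbb E_\nu\chi$ equals $\kappa_\epsilon$ if $\epsilon>0$ and $\kappa^+$ if $\epsilon=0$. □

**THEOREM 5** *(Proof).* The first claim follows from Theorem 4 and Lemmas 10(a) and 11.

For the second, summing (1) over $a_i$ gives $V_i\ge\max_{a_i'}\mathbb E_pQ_i(a_i',a_{-i})-|A_i|\epsilon$. By induction, $V_i(\xi_n)\ge v_i^n(s_n)-n|A_i|\epsilon$. Hence
$$cT-C\le X_i(\xi_T)\le C+C\sum_n\mathbb E\delta_n\le C+C\sqrt{T\,D(\pi)}.$$
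This gives a linear lower bound, and $D(\pi)\le T\log|A|$ always holds. □

**THEOREM 6** *(Proof).* Part (a) follows from Theorem 4 and Lemma 11.

For (b), we discard the null set of Lemma 10(b) and the proper algebraic sets $\{\det\Gamma=0\}$ and $\{g=0\}$. The ties $\bar u_i=v_i$ also form a null set. By [16], $v_i=\det F/(\mathbf 1^\top\operatorname{adj}(F)\mathbf 1)$ for some square submatrix $F$ of agent $i$'s payoff matrix. The polynomial $\det F-\bar u_i\,\mathbf 1^\top\operatorname{adj}(F)\mathbf 1$ is nonzero. This is immediate when $F$ is $1\times1$, and otherwise follows from the irreducibility of the determinant.

In the remaining games $\kappa_0>0$. If both conditions of (b) hold, Lemma 10(b) and part (a) apply. If some $\bar u_i<v_i$, Theorem 5 applies.

Suppose finally that the one-shot CE payoff is unique. By induction every $\mathcal E_n$ is a single point, so every $p_n$ is a one-shot CE. These form a compact set, which excludes $\mu$ because $g\ne0$. The deficit is then linear. □

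### A.5 Markovian Profiles and Prediction

**THEOREM 7** *(Proof).* For a Markovian $\epsilon$-CE, the balance is a function $X_k(s)$. Let $\bar\delta_k=\max_s\|\pi_k(\cdot|s)-\mu\|_1$. By (4),
$$\operatorname{span}X_k\le(1-p_0)\operatorname{span}X_{k-1}+C\bar\delta_k.$$
Choose $s$ and $i$ with $f_i(s,\cdot)\ne0$. At this state $\sigma\le C$, and $Q-\alpha$ has span at most $\operatorname{span}X_{k-1}$. Lemma 13 therefore gives $\operatorname{span}X_{k-1}+\bar\delta_k\ge c$ for every $k$.

Summing both inequalities over $k<T$ gives $\sum_{k<T}\bar\delta_k\ge cT-C$. By Cauchy–Schwarz, with new constants,
$$\sum_{k<T}\bar\delta_k^2\ge cT-C.\tag{11}$$
Since $d_k\ge p_0\bar\delta_k^2/2$ for $k<T$, the claim follows. □

**THEOREM 8** *(Proof).* Uniform bets give the lower bound. For the upper bound, we find a mixture of equilibria that has bounded density with respect to uniform play.

Draw an action sequence $\bar a=(\bar a_T,\dots,\bar a_1)$ uniformly. Let $Y_n(s)$ be the expectation of $\sum_{k\le n}\alpha_k$ when $\bar a_n,\dots,\bar a_1$ are played from $s$. Under uniform play this sum is a martingale. Jensen's and Azuma's inequalities therefore give $\mathbb E|Y_n(s)|^4\le Cn^2$.

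Call $\bar a$ *good* if $|Y_n(s)|\le\rho n/4$ for all $s$ and all $n_1\le n\le T$. For a large constant $n_1\ge n_0$, Markov's inequality and a union bound show that $\bar a$ is good with probability at least $1/2$. We may assume that $T>n_1$.

For good $\bar a$, define a profile using Lemma 9. Recommend $\bar a_n$ while $n>n_1$, and then switch to an $\epsilon$-CE of balance $0$. At the first unilateral deviation, say by $i$ at step $n>n_1$, switch instead to an $\epsilon$-CE of balance $-\rho(n-1)e_i$.

Before any switch, the balance is $Y_n(s_n)-\mathbb E[Y_{n_1}(s_{n_1})|\xi_n]$, which has norm at most $\rho n/2$. A deviation thus gains at most $C-\rho(n-1)/2\le0$. The profile is an $\epsilon$-CE.

Average these equilibria over good $\bar a$. The resulting law of play is at most $K=2|A|^{n_1}$ times the law of uniform play. By Jensen's inequality,
$$\inf_\pi\mathbb E_\pi\log W_b\le2\log\big(K\,\mathbb E_\mu\sqrt{W_b}\big).$$
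Since $\mathbb E_\mu W_b=1$, the right side is at most $2\log K$.

Now let $b$ be a Markovian $\epsilon$-CE. The quantity $\mathbb E_\mu\sqrt{W_b}$ is the total mass of all paths, when each step has weight $\sqrt{\mu(a)b_k(a|s)}\,P(s'|s,a)$. After each transition, every state holds at least a fraction $p_0$ of the mass. The Hellinger bound gives $\sum_a\sqrt{\mu(a)b_k(a|s)}\le1-\|b_k(\cdot|s)-\mu\|_1^2/8$. Hence, by (11),
$$\mathbb E_\mu\sqrt{W_b}\le\prod_{k<T}\big(1-p_0\bar\delta_k^2/8\big)\le e^{C-cT}.\qquad\square$$
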